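\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Qss}{Q_{\mathrm{ss}}}
\newcommand{\Pss}{P_{\mathrm{ss}}}
\newcommand{\Qpot}{Q_{\mathrm{pot}}}

\begin{document}

\title{The optimal universal exchange rate between\\ private and quantum communication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Collins-Popescu analogy pairs a private bit with a qubit. Smith and Yard
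showed that public quantum communication, which has no capacity for either
resource, converts any two private bits of a quantum channel into one qubit.
It has remained open whether one private bit would suffice. We prove that the
factor of two is optimal, whatever channel assists the conversion. For all
$p,\epsilon>0$ we construct a channel with zero quantum capacity and private
capacity at least $p$ that raises the quantum capacity of no channel by more
than $p/2+\epsilon$. Hence the private and quantum capacities remain different
when symmetric side channels are free, and so do one-way distillable key and
entanglement. We then determine, up to closure, all trade-off regions between
qubits and private bits that channels can have with free public quantum
communication. Beyond time-sharing and discarding, these regions obey only two
laws: a qubit yields a private bit, and two private bits yield a qubit. For an
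explicit family of channels we also determine, to within two bits, the
trade-off when public quantum communication is limited. Throughout, systems
are finite-dimensional, communication is forward only, and the eavesdropper
holds the whole environment.
\end{abstract}

\section{Introduction}

A channel that preserves quantum states hides them from its environment, and
so coherence implies privacy. Collins and Popescu developed this observation
into an analogy in which private bits, secret key, and public bits play the
parts of qubits, entanglement, and classical bits~\cite{CP02}. Devetak built
quantum codes from private ones~\cite{D05}. Wilde and Hsieh gave a capacity
formula for the trade-off among the three classical resources over a noisy
quantum channel and compared it with its quantum counterpart~\cite{WH12}.
Their public-private trade-off is at least as good as the classical-quantum
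one, and the two agree for degradable channels. They also traced a breakdown
of the analogy to super-dense coding, which is available to qubits and not to
private bits.

The private bit in that comparison is an idealized resource. A physical
channel that keeps a bit secret from its entire environment must retain some
coherence, and it is natural to ask how much. The quantum capacity does not
measure this amount, because it can vanish for a channel with positive private
capacity~\cite{HHHO05,HPHH08}. Smith and Yard discovered that the missing
coherence can be recovered with a symmetric side channel, one that treats the
receiver and the eavesdropper alike~\cite{SY08}. Brand\~ao and Oppenheim
argued that such channels are the proper quantum version of public
communication~\cite{BO13}. Writing $\Qss$ and $\Pss$ for the quantum and
private capacities with this assistance~\cite{SSW08,S08}, the Smith-Yard
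argument gives
\begin{equation}
\tfrac12\Pss(\N)\le\Qss(\N)\le\Pss(\N). \label{eq:SY}
\end{equation}
The left inequality is the origin of superactivation. If the right inequality
were always an equality, then privacy and coherence would be the same resource
once public quantum communication is free. This question goes back to
Ref.~\cite{SY08}. It is posed explicitly, for states, in Section~I-C of
Ref.~\cite{BO13}, whose authors considered equality unlikely.

Later work has produced large gaps between the unassisted capacities and many
lower bounds on joint capacities. Leung, Li, Smith, and Smolin found channels
with private capacity $\log d$ and quantum capacity at most
one~\cite{LLSS14}. Wu and Wang gave conditions under which a private channel
amplifies the quantum capacity of a second channel~\cite{WW25}. The private
capacity is itself nonadditive~\cite{LWZG09} and can be
superactivated~\cite{ZW26}. The question above requires an \emph{upper} bound
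that holds for side channels of unlimited dimension. The standard bounds of
this kind replace the channel by a degradable extension~\cite{SSW08,SS08} or a
Hadamard extension~\cite{WY16}. They bound the private capacity too, and so
they cannot separate the two resources. To our knowledge, no channel with
$\Qss<\Pss$ was previously known.

Our main result is that the \emph{left} inequality in (\ref{eq:SY}) has the
best possible constant. We prove this in a stronger form, which allows an
arbitrary assisting channel $\M$. There are channels $\N$ with zero quantum
capacity and arbitrarily large private capacity $P(\N)$ such that
\[
Q(\N\otimes\M)\le Q(\M)+\tfrac12P(\N)+\epsilon\qquad\text{for every }\M,
\]
with $\epsilon>0$ as small as we wish. For these channels the original
superactivation protocol is within $\epsilon$ of optimal among all protocols
and all assisting channels. In the terminology of Winter and
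Yang~\cite{WY16}, the potential quantum capacity can be arbitrarily close to
half of the plain private capacity. The proof rests on a new entropy
inequality whose error term does not depend on the dimension of the side
information.

We use this result to classify the trade-offs between qubits and private bits
under free public quantum communication. Every such region is closed under two
exchanges, and every convex region closed under them is a limit of capacity
regions. We also show that the second exchange, unlike teleportation or the
one-time pad, has no fixed price: the public quantum communication needed for
each qubit can be arbitrarily large.

The paper proceeds as follows. Section~\ref{sec:def} sets up the communication
model, and Section~\ref{sec:theorem} states the exchange theorem.
Section~\ref{sec:direct} constructs the channels, and
Section~\ref{sec:converse} proves the converse bound.
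Section~\ref{sec:regions} classifies the trade-off regions, and
Section~\ref{sec:special} treats some particular channels. We close with open
problems. An appendix proves three lemmas that collect known facts.

\section{Definitions and notation}
\label{sec:def}

All systems are finite-dimensional and $\log$ has base two. We write $\pi$ for
a maximally mixed state, $\Phi$ for a maximally entangled state,
$\overline\Phi$ for a uniform and perfectly correlated classical state, and
$\Delta$ for complete dephasing in the standard basis. The binary entropy is
$H_2$, and the coherent information is $I(A\rangle B)\equiv-H(A|B)$.

A channel $\N^{A'\to B}$ from Alice to Bob has an isometric extension
$A'\to BE$, and Eve holds all of $E$. Define
\[
Q^{(1)}(\N)\equiv\max I(A\rangle B),\qquad
P^{(1)}(\N)\equiv\max\,[I(Y;B)-I(Y;E)].
\]
The first maximum is over input states on $AA'$. It is the same for pure and
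for mixed states, because conditional entropy is concave. The second is over
ensembles of inputs with a classical label $Y$. The quantum capacity $Q(\N)$
and the private capacity $P(\N)$ are the limits of
$Q^{(1)}(\N^{\otimes n})/n$ and $P^{(1)}(\N^{\otimes n})/n$, and they are at
least $Q^{(1)}(\N)$ and $P^{(1)}(\N)$, respectively~\cite{L97,D05,CWY04}.

A \emph{flagged mixture} applies $\N_j$ with probability $t_j$, independently
of the input, and announces $j$ to Bob and Eve. For a fixed input, both
information quantities above are then averages over $j$. A channel is
\emph{PPT} if its Choi state has positive partial transpose. PPT channels have
zero quantum capacity~\cite{HHH00}. They include all measurements, and they
are closed under tensor products, flagged mixtures, and processing by Bob.

The \emph{value added}~\cite{SSW08} and the \emph{potential quantum
capacity}~\cite{WY16} of a channel are
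\[
V(\N)\equiv\sup_\M\,[Q^{(1)}(\N\otimes\M)-Q^{(1)}(\M)],\qquad
\Qpot(\N)\equiv\sup_\M\,[Q(\N\otimes\M)-Q(\M)],
\]
where $\M$ ranges over all channels. We need the following elementary
properties (cf.~Refs.~\cite{SSW08,WY16}).

\begin{lemma}
\label{lem:V}
The value added is subadditive under tensor products and convex under flagged
mixtures. It vanishes for entanglement-breaking channels, and
$\Qpot(\N)\le V(\N)\le\log\dim B$.
\end{lemma}

A \emph{public quantum channel} is an antidegradable channel $\A$, meaning
that Eve can simulate the channel to Bob by processing her own output. Such
channels satisfy $Q^{(1)}(\A)=0$ and are closed under tensor products.
Examples are $\Delta$ and the 50\% erasure channel. Every antidegradable
channel can be simulated with a symmetric side channel~\cite[Theorem~1]{BO13},
so free use of either class gives the same capacities.

\begin{definition}
\label{def:code}
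An $(n,q,p,\delta)$ code for $\N$ consists of a public quantum channel $\A$ of
any dimension, a state that Alice prepares on registers $A_1A_2$ and the
inputs of $\N^{\otimes n}\otimes\A$, and a decoder that maps Bob's outputs to
$B_1B_2$. The registers $A_1,B_1$ have dimension $2^{nq}$, the registers
$A_2,B_2$ have dimension $2^{np}$, and the final state $\omega$ satisfies
\begin{equation}
\bigl\|\omega^{A_1B_1A_2B_2E}
-\Phi^{A_1B_1}\otimes\overline\Phi^{A_2B_2}\otimes\sigma^E\bigr\|_1\le\delta
\label{eq:code}
\end{equation}
for some state $\sigma$ on the environment $E$ of $\N^{\otimes n}\otimes\A$.
The region $\C(\N)$ is the closed set of all limits of pairs $(q,p)$ along
sequences of codes with $n\to\infty$ and $\delta\to0$. Its extents along the
two axes are $\Qss(\N)$ and $\Pss(\N)$.
\end{definition}

Public classical communication is free in this model. Teleportation and the
one-time pad therefore let us read $q$ and $p$ as rates of qubits and private
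bits. The next lemma contains the usual bounds on a code. Its last inequality
is the argument of Smith and Yard~\cite{SY08}.

\begin{lemma}
\label{lem:code}
Suppose that (\ref{eq:code}) holds with $\delta\le1/2$ and with any channel
$\mathcal G$ in place of $\N^{\otimes n}\otimes\A$. Put
$f\equiv4\delta n(q+p)+2H_2(\delta)$. Then, for some 50\% erasure channel
$\mathcal E$,
\begin{align}
nq&\le Q^{(1)}(\mathcal G)+f,\label{eq:code-q}\\
n(q+p)&\le P^{(1)}(\mathcal G)+2f,\label{eq:code-p}\\
n(q+p/2)&\le Q^{(1)}(\mathcal G\otimes\mathcal E)+f.\label{eq:code-half}
\end{align}
\end{lemma}

The channel $\A\otimes\mathcal E$ is public. Thus (\ref{eq:code-half}) and the
quantum coding theorem give
\begin{equation}
(q,p)\in\C(\N)\quad\Longrightarrow\quad(q+p/2,0)\in\C(\N).
\label{eq:exchange}
\end{equation}
Also $Q^{(1)}(\N^{\otimes n}\otimes\A)\le nQ(\N\otimes\A)\le n\Qpot(\N)$.
Together with (\ref{eq:code-q}), these facts show that every channel satisfies
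\begin{equation}
\tfrac12P(\N)\le\tfrac12\Pss(\N)\le\Qss(\N)\le\Qpot(\N)\le V(\N).
\label{eq:chain}
\end{equation}

\section{The privacy-coherence exchange theorem}
\label{sec:theorem}

The exchange theorem says that all of the inequalities in (\ref{eq:chain}) can
be nearly tight at once, even for a channel that cannot transmit qubits on its
own.

\begin{theorem}[Privacy-Coherence Exchange]
\label{thm:main}
For all $p,\epsilon>0$ there is a PPT channel $\N$ with
\[
P(\N)\ge p\qquad\text{and}\qquad V(\N)\le p/2+\epsilon.
\]
In particular, $Q(\N)=0$, all five quantities in (\ref{eq:chain}) lie in
$[p/2,\,p/2+\epsilon]$, and every channel $\M$ satisfies
\[
Q(\N\otimes\M)\le Q(\M)+p/2+\epsilon.
\]
\end{theorem}

It follows that the infima of $\Qss/\Pss$ and of $\Qpot/P$, over channels with
$P>0$, are both equal to $1/2$. The theorem also has a static form, which
answers the question as it is posed in Ref.~\cite{BO13}.

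\begin{corollary}
\label{cor:state}
For all $p,\epsilon>0$ there is a PPT state with the following two properties.
Its one-way distillable key, against an eavesdropper who holds a purification,
is at least $p$. Its distillable entanglement with free forward symmetric side
channels is at most $p/2+\epsilon$.
\end{corollary}

The latter quantity is also the rate at which a state can encrypt qubits in
the quantum one-time pad of Ref.~\cite{BO12}. The states of the corollary thus
perform that task, to within $\epsilon$, like $p$ bits of classical key,
whereas $p$ ebits would perform twice as well. This is the absence of
super-dense coding discussed in Ref.~\cite{WH12}, now for a resource whose
whole purification belongs to Eve.

The proof has two parts:
\begin{enumerate}
\item The direct part attaches a \emph{shield} to a channel, and shows that
this operation preserves perfect secrecy and the PPT property.
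\item The converse part shows that the coherence of a shielded $d$-dimensional
register contributes at most $\frac12\log d+1$ to the value added.
\end{enumerate}

\section{Shielded channels and their achievable private rates}
\label{sec:direct}

Our construction is a finite-field variant of the channel of Leung, Li, Smith,
and Smolin~\cite{LLSS14}. Fix $d\ge2$ and a prime power $m\ge d$. The shield
$S$ is a system with basis indexed by the field $\mathbb F_m$. For a
nontrivial additive character $\chi$, the Weyl operators
$W(a,b)\ket x\equiv\chi(bx)\ket{x+a}$ satisfy
\[
W(a,b)W(a',b')=\chi(ba')\,W(a+a',b+b'),\qquad
\frac1{m^2}\sum_{a,b}W(a,b)XW(a,b)^\dagger=\Tr\{X\}\,\pi .
\]
Choose distinct elements $z_0,\dots,z_{d-1}$ of $\mathbb F_m$. For a uniformly
random $u=(a,b)\in\mathbb F_m^2$, put
\[
U_k\equiv W(z_ka,z_kb),\qquad 0\le k<d.
\]
For each $u$ these unitaries commute. If $k\ne l$, then $U_k^\dagger U_l$ is a
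uniformly random Weyl operator up to a phase, and so
\begin{equation}
\mathbb E_u\;U_k^\dagger U_l\,X\,U_l^\dagger U_k=\Tr\{X\}\,\pi\qquad(k\ne l).
\label{eq:twirl}
\end{equation}

\begin{definition}[Shielded Channel]
Let $\cL^{A'\to KB}$ be a channel with $\dim K=d$. The shielded channel
$\cL_m$ has inputs $A'S$. It applies $\cL$, draws $u$, and applies the gate
$\sum_k\proj k^K\otimes U_k^S$. Bob receives $KB$ and $u$. Eve receives $S$,
the environment of $\cL$, and $u$. When $\cL$ is the identity on $K$ and $B$
is trivial, we write $\cS_{d,m}$ for $\cL_m$.
\end{definition}

\begin{lemma}
\label{lem:direct}
If $\cL$ is PPT, then so is $\cL_m$. If an input ensemble for $\cL$ has
$I(Y;E)=0$, then the same ensemble with $\pi$ on the shield has private
information at least $I(Y;\hat K)$ for $\cL_m$. Here $\hat K$ is the result of
measuring the output $K$ of $\cL$ in the standard basis.
\end{lemma}

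\begin{proof}
Fix $u$, and let $\{\ket{e_z}\}$ be a common eigenbasis of the $U_k$, with
$U_k\ket{e_z}=\lambda_{k,z}\ket{e_z}$. Applying the gate and tracing out $S$
is the same as measuring $S$ in this basis and applying
$\sum_k\lambda_{k,z}\proj k$ to $K$ on outcome $z$. So Bob can obtain $\cL_m$
by processing the tensor product of $\cL$ and a measurement. This proves the
first claim. A maximally mixed shield is invariant under each $U_k$. Once $K$
is traced out, Eve therefore holds her output from $\cL$ in a product with
$\pi^S$ and $u$, and she learns nothing about $Y$. The gate does not affect
$\hat K$, which proves the second claim.
\end{proof}

In particular $P(\cS_{d,m})\ge\log d$. Equality holds because Bob receives
only $K$ and a flag that is independent of the input. To reach zero quantum
capacity we shield a channel built from the bound entangled states of
Horodecki, Pankowski, Horodecki, and Horodecki~\cite{HPHH08}. The appendix
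recalls these states and checks the following properties.

\begin{lemma}
\label{lem:H}
For each integer $s\ge2$ there is a PPT channel $\mathcal H_s$, whose input
and output each consist of a qubit and an $s$-dimensional system, such that:
\begin{enumerate}
\item Dephasing the output qubit makes the channel entanglement-breaking.
\item On input $\proj y\otimes\pi$, Eve's state does not depend on
$y\in\{0,1\}$, and a standard basis measurement of the output qubit differs
from $y$ with probability $\eta\equiv1/(1+\sqrt s)$.
\end{enumerate}
\end{lemma}

\section{Information theoretic converse proof}
\label{sec:converse}

The idea of the converse is as follows. Bob gains coherence in $K$ only to the
extent that Eve is ignorant of $K$. Eve can read $K$ from the shield unless
the shield looks maximally mixed given her side information. Its conditional
entropy lies between $-\log m$ and $\log m$, and we will see that hiding much
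more than half of $K$ forces this entropy to be positive. A positive
conditional entropy, however, is coherent information that the assisting
channel could have produced without the shield.

Throughout this section,
\[
\theta\equiv\frac{\log d}{2\log m}\in(0,\tfrac12],\qquad
c_d\equiv\log\Bigl(2-\frac1d\Bigr)<1.
\]
We treat $n$ channel uses together. Thus $K=K_1\cdots K_n$ and
$S=S_1\cdots S_n$, the flag $u=(u_1,\dots,u_n)$ has independent entries, and
$U_k\equiv U_{k_1}\otimes\cdots\otimes U_{k_n}$ for a string $k$, where the
$i$th factor uses $u_i$.

We use three facts from matrix analysis. First, $\log x$ and $x^\alpha$ for
$0<\alpha\le1$ are operator monotone and operator concave, and
$\Psi(X^\alpha)\le\Psi(X)^\alpha$ for a unital positive map $\Psi$ and
$X\ge0$~\cite{C74}. Second, if $\rho_k\ge0$ with $\sum_k\Tr\rho_k=1$ and the
$L_k$ are Hermitian, then nonnegativity of relative entropy gives
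\begin{equation}
\sum_k\Tr\{\rho_k(L_k-\log\rho_k)\}\le\log\sum_k\Tr\{2^{L_k}\}.
\label{eq:gibbs}
\end{equation}
Third, Lieb's triple matrix inequality~\cite{L73} states that, for positive
definite $X$, $Y$, and $Z$,
\begin{equation}
\Tr\{2^{\log X-\log Z+\log Y}\}\le
\int_0^\infty\Tr\{X(Z+t)^{-1}Y(Z+t)^{-1}\}\,dt.
\label{eq:lieb}
\end{equation}

\begin{lemma}[Eve's Uncertainty]
\label{lem:key}
Let $\rho^{KSG}=\sum_k\proj k^K\otimes\rho_k^{SG}$ be a state, where $G$ has
any dimension, and let $\rho_u\equiv\sum_k\proj k\otimes U_k\rho_kU_k^\dagger$.
Then
\begin{align}
\mathbb E_uH(K|SG)_{\rho_u}&\le\tfrac n2\log d+\theta H(S|GK)_\rho+nc_d,
\label{eq:key-a}\\
\mathbb E_uH(K|SG)_{\rho_u}&\le2\theta H(SG|K)_\rho+nc_d.
\label{eq:key-b}
\end{align}
\end{lemma}

Three steps of the proof have precedents. Averaging inside the logarithm is
familiar from the convex-split lemma~\cite{ADJ17}. The pairing of
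(\ref{eq:gibbs}) with (\ref{eq:lieb}) comes from the proof of strong
subadditivity~\cite{LR73}. A sum over Hamming distances like the one below
appears in the unassisted bound of Ref.~\cite{LLSS14}. The additional
ingredient is a fractional power of $\rho_k$, compared with its marginal on
the side information.

\begin{proof}
By continuity we may take each $\rho_k$ to be positive definite. For
$J\subseteq\{1,\dots,n\}$, let $\Tr_J$ be the partial trace over the shields
$S_i$ with $i\in J$. Suppose that $\alpha\in(0,1]$ and that $Z_k$ are positive
definite operators on $G$ with
\begin{equation}
\Tr_J\{\rho_k^\alpha\}\le(m/d)^{|J|}\;I\otimes Z_k
\qquad\text{for all $k$ and all $J$, including $J=\emptyset$}.
\label{eq:hyp}
\end{equation}
We first prove that
\begin{equation}
\mathbb E_uH(K|SG)_{\rho_u}\le
\sum_k\Tr\{\rho_k(\log Z_k-\alpha\log\rho_k)\}+nc_d,
\label{eq:master}
\end{equation}
and afterwards we make two choices of $\alpha$ and $Z_k$.

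Let $J(k,l)$ be the set of positions where the strings $k$ and $l$ differ, and
define
\[
\tau_k\equiv\sum_l\pi^{S_{J(k,l)}}\otimes\Tr_{J(k,l)}\{\rho_l\},\qquad
T_k\equiv\int_0^\infty(Z_k+t)^{-1}\rho_k^\alpha(Z_k+t)^{-1}\,dt.
\]
The operator $Z_k$ acts only on $G$, and
$\int_0^\infty Z_k(Z_k+t)^{-2}dt=I$. Hence (\ref{eq:hyp}) implies that
$\Tr_J\{T_k\}\le(m/d)^{|J|}I$, and so
\begin{align}
\sum_k\Tr\{\tau_kT_k\}
&=\sum_{k,l}m^{-|J(k,l)|}
\Tr\bigl\{\Tr_{J(k,l)}\{\rho_l\}\,\Tr_{J(k,l)}\{T_k\}\bigr\}\nonumber\\
&\le\sum_l\Tr\{\rho_l\}\sum_kd^{-|J(k,l)|}
=\Bigl(1+\frac{d-1}d\Bigr)^n=2^{nc_d}.
\label{eq:count}
\end{align}
Next, we have
\begin{align}
\mathbb E_uH(K|SG)_{\rho_u}
&=\mathbb E_u\sum_k\Tr\Bigl\{\rho_k\Bigl[
\log\Bigl(\sum_lU_k^\dagger U_l\rho_lU_l^\dagger U_k\Bigr)
-\log\rho_k\Bigr]\Bigr\}\nonumber\\
&\le\sum_k\Tr\{\rho_k(\log\tau_k-\log\rho_k)\}.
\label{eq:average}
\end{align}
The equality is the expansion of $H(KSG)-H(SG)$, with the $k$th term
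conjugated by $U_k^\dagger$. The inequality uses operator concavity of the
logarithm and (\ref{eq:twirl}) at each position in $J(k,l)$. Subtracting the
sum in (\ref{eq:master}) from the right side of (\ref{eq:average}) leaves
\begin{align*}
\sum_k\Tr\{\rho_k(\log\tau_k-\log Z_k+\log\rho_k^\alpha-\log\rho_k)\}
&\le\log\sum_k\Tr\{2^{\log\tau_k-\log Z_k+\log\rho_k^\alpha}\}\\
&\le\log\sum_k\Tr\{\tau_kT_k\}\\
&\le nc_d.
\end{align*}
The first inequality is (\ref{eq:gibbs}), the second is (\ref{eq:lieb}), and
the third is (\ref{eq:count}). This establishes (\ref{eq:master}).

To verify (\ref{eq:hyp}), write $j=|J|$. The map $m^{-j}\Tr_J$ is unital and
positive, and therefore
\begin{equation}
\Tr_J\{\rho_k^\alpha\}\le m^{j(1-\alpha)}\,(\Tr_J\rho_k)^\alpha.
\label{eq:jensen}
\end{equation}
Note also that $m^{1-2\theta}=m/d$.

For the first choice, let $\alpha=\theta$ and $Z_k=(m^n\rho_k^G)^\theta$.
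Twirling the remaining $n-j$ shields with Weyl operators, and keeping only the
identity term, gives $\Tr_J\rho_k\le m^{n-j}\,I\otimes\rho_k^G$. By
(\ref{eq:jensen}) and operator monotonicity,
\[
\Tr_J\{\rho_k^\theta\}\le m^{j(1-\theta)}m^{(n-j)\theta}\,
I\otimes(\rho_k^G)^\theta=(m/d)^j\,I\otimes Z_k.
\]
The sum in (\ref{eq:master}) is then $\theta[n\log m+H(S|GK)_\rho]$, which
gives (\ref{eq:key-a}).

For the second choice, let $\alpha=2\theta$ and
$Z_k=(\Tr\rho_k)^{2\theta}I$. Now (\ref{eq:hyp}) follows from
(\ref{eq:jensen}) and $\Tr_J\rho_k\le(\Tr\rho_k)I$. The sum in
(\ref{eq:master}) is $2\theta H(SG|K)_\rho$, which gives (\ref{eq:key-b}).
\end{proof}

\begin{theorem}[Converse for Shielded Channels]
\label{thm:shield}
Let $\cL^{A'\to KB}$ be any channel with $\dim K=d\ge2$, let $m\ge d$ be a
prime power, and let $\Delta\cL$ denote $\cL$ followed by dephasing of $K$.
For every $n$ and every channel $\M$ with output $C$,
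\begin{align}
Q^{(1)}(\cL_m^{\otimes n}\otimes\M)
&\le Q^{(1)}((\Delta\cL)^{\otimes n}\otimes\M)+\tfrac n2\log d+nc_d,
\label{eq:shield-a}\\
Q^{(1)}(\cL_m^{\otimes n}\otimes\M)
&\le(1-2\theta)\,Q^{(1)}((\Delta\cL)^{\otimes n}\otimes\M)
+2\theta\log\dim(B^nC)+nc_d.
\label{eq:shield-b}
\end{align}
In particular,
\begin{equation}
V(\cL_m)\le V(\Delta\cL)+\tfrac12\log d+c_d.
\label{eq:shield-V}
\end{equation}
\end{theorem}

\begin{proof}
Take any pure input with reference $A$, and apply the isometric extensions of
$\cL^{\otimes n}$ and $\M$. Call the resulting pure state $\psi^{AKDSG}$,
where $D\equiv B^nC$ and $G$ is the joint environment. Let $\psi_u$ be the
state after the controlled gates. Let $\rho$ and $\rho_u$ arise from $\psi$
and $\psi_u$ by dephasing $K$, an operation that commutes with the gates. The
coherent information that we must bound is
$I_c\equiv\mathbb E_uI(A\rangle KD)_{\psi_u}$. For each $u$,
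\begin{align}
I(A\rangle KD)_{\psi_u}
&=H(KD)_{\psi_u}-H(SG)_{\psi_u}\nonumber\\
&\le H(KD)_{\rho_u}-H(SG)_{\rho_u}\nonumber\\
&=H(KD)_\rho-H(KSG)_\rho+H(K|SG)_{\rho_u}\nonumber\\
&=I(A\rangle KD)_\rho+H(K|SG)_{\rho_u}.
\label{eq:split}
\end{align}
The first equality holds because $\psi_u$ is pure. The inequality holds
because dephasing $K$ cannot lower $H(KD)$ and does not change the state of
$SG$. The second equality holds because the gates change neither $H(KD)$ nor
$H(KSG)$ when $K$ is classical. The last equality holds because $\rho$ is pure
on $ADSG$ for each value of $K$.

The same conditional purity gives two identities:
\begin{align*}
H(S|GK)_\rho&=I(AS\rangle KD)_\rho-I(A\rangle KD)_\rho,\\
H(SG|K)_\rho&=H(D|K)_\rho-I(A\rangle KD)_\rho.
\end{align*}
We average (\ref{eq:split}) over $u$, apply Lemma~\ref{lem:key}, and
substitute these identities. The results are
\begin{align*}
I_c&\le(1-\theta)\,I(A\rangle KD)_\rho+\theta\,I(AS\rangle KD)_\rho
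+\tfrac n2\log d+nc_d,\\
I_c&\le(1-2\theta)\,I(A\rangle KD)_\rho+2\theta\,H(D|K)_\rho+nc_d.
\end{align*}
Now $\rho^{ASKD}$ is an output of $(\Delta\cL)^{\otimes n}\otimes\M$ with
reference $AS$, and $\rho^{AKD}$ is an output of the same channel with
reference $A$. Both coherent informations are therefore at most
$Q^{(1)}((\Delta\cL)^{\otimes n}\otimes\M)$. Their coefficients are
nonnegative, and $H(D|K)_\rho\le\log\dim D$. This proves (\ref{eq:shield-a})
and (\ref{eq:shield-b}). The case $n=1$ of (\ref{eq:shield-a}) gives
(\ref{eq:shield-V}).
\end{proof}

It remains to remove the constant $c_d$. We do so by using a large shielded
channel with a small probability.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\cL=\mathcal H_s^{\otimes\ell}$, let $K$ consist of its $\ell$ output
qubits, and take $d=m=2^\ell$. The channel $\cL_m$ is PPT by
Lemmas~\ref{lem:direct} and~\ref{lem:H}. Since $\Delta\cL$ is
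entanglement-breaking, (\ref{eq:shield-V}) gives $V(\cL_m)\le\ell/2+1$.
Consider the ensemble with a uniform string $y\in\{0,1\}^\ell$ on the $\ell$
input qubits and maximally mixed states on all other inputs. By the same two
lemmas, its private information is at least $\ell(1-H_2(\eta))$.

Let $\mathcal D$ be the channel with the same inputs that measures these
$\ell$ qubits in the standard basis, gives the outcome to Bob, and discards
the rest. It is entanglement-breaking. Our ensemble has private information
zero for $\mathcal D$, because Bob and Eve both learn $y$. Let $\N$ be the
flagged mixture that applies $\cL_m$ with probability
\[
\beta\equiv\frac p{\ell(1-H_2(\eta))}
\]
and applies $\mathcal D$ otherwise, where $\ell$ is large enough that
$\beta\le1$. Then $\N$ is PPT and $P(\N)\ge p$. Lemma~\ref{lem:V} gives
\[
V(\N)\le\beta\Bigl(\frac\ell2+1\Bigr)
=\frac{p\,(1/2+1/\ell)}{1-H_2(\eta)},
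\]
which is at most $p/2+\epsilon$ for sufficiently large $s$ and $\ell$. The
remaining claims follow from (\ref{eq:chain}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:state}]
Take the Choi state of $\N$. By measuring the references of the $\ell$ input
qubits, Alice prepares the ensemble above. The Devetak-Winter rate
$I(Y;B)-I(Y;E)\ge p$ is then achievable for one-way key
distillation~\cite{DW05}. Conversely, Alice can create $n$ copies of the Choi
state with $n$ uses of $\N$, and her operations on the references commute with
those uses. Each assisted entanglement distillation protocol is therefore a
code for $\N$, and its rate is at most $\Qss(\N)\le p/2+\epsilon$.
\end{proof}

\section{The trade-off regions for qubits and private bits}
\label{sec:regions}

Theorem~\ref{thm:main} concerns the two endpoints of the region $\C(\N)$. We
now determine which shapes the whole region can take.

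\begin{definition}[Admissible Region]
A nonempty compact convex set $\K\subset[0,\infty)^2$ is admissible if it is
closed under decreasing either coordinate toward zero and if
\[
(q,p)\in\K\quad\Longrightarrow\quad
(0,\,q+p)\in\K\ \text{ and }\ (q+p/2,\,0)\in\K.
\]
\end{definition}

\begin{theorem}[Classification of Regions]
\label{thm:regions}
The region $\C(\N)$ of every channel is admissible. Conversely, for every
admissible $\K$ and every $\epsilon>0$, some channel $\N$ has $\C(\N)$ within
Hausdorff distance $\epsilon$ of $\K$.
\end{theorem}

\begin{proof}
Time-sharing and discarding make $\C(\N)$ convex and closed under decreasing a
coordinate. Measuring the ebits gives the first exchange, and
(\ref{eq:exchange}) is the second. The region is closed by definition, and it
is bounded by (\ref{eq:chain}) and Lemma~\ref{lem:V}.

Now let $\K$ be admissible. Pick finitely many points $(q_j,p_j)\in\K$ such
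that every point of $\K$ is within $\epsilon$ of one of them. Take $d=2^\ell$
with $\ell\ge\max_j\{q_j,\,p_j,\,p_j/\epsilon,\,1\}$. Let $\N_j$ be the tensor
product of two flagged mixtures:
\begin{itemize}
\item The first is the $d$-dimensional identity with probability $q_j/\ell$,
and otherwise it is $\Delta$.
\item The second is $\cS_{d,d}$ with probability $p_j/\ell$, and otherwise it
discards the shield and applies $\Delta$ to $K$.
\end{itemize}
A maximally entangled input gives the first factor coherent information $q_j$.
The uniform ensemble $\{\proj k\otimes\pi\}$ gives the second factor private
information $p_j$. Thus $(q_j,p_j)\in\C(\N_j)$. Let $\N$ have one further
input $j$, which it measures and announces to Bob and Eve before applying
$\N_j$. Then $\C(\N)$ contains every $(q_j,p_j)$. It remains to show that each
point of $\C(\N)$ is within $\epsilon$ of $\K$.

Fix a sequence $j_1,\dots,j_n$, and let $(\bar q,\bar p)\in\K$ be the average
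of the corresponding points. Let
$\mathcal G=\N_{j_1}\otimes\cdots\otimes\N_{j_n}\otimes\A$ with $\A$ public.
For any 50\% erasure channel $\mathcal E$, we claim that
\begin{equation}
Q^{(1)}(\mathcal G\otimes\mathcal E)\le n(\bar q+\bar p/2+\epsilon),\qquad
P^{(1)}(\mathcal G)\le n(\bar q+\bar p).
\label{eq:two-bounds}
\end{equation}
Lemma~\ref{lem:V} and (\ref{eq:shield-V}) give
$V(\N_j)\le q_j+(p_j/\ell)(\ell/2+1)\le q_j+p_j/2+\epsilon$. The first bound
follows from subadditivity of $V$ and $Q^{(1)}(\A\otimes\mathcal E)=0$.

For the second bound, condition on all flags. Suppose that $t$ of the $2n$
mixtures take their first branch. These have a joint output $B$ of dimension
$d^t$ and an environment $E$. The other factors, including $\A$, form an
antidegradable channel with output $C$ and environment $C'$. Any ensemble then
satisfies
\begin{align*}
I(Y;BC)-I(Y;EC')&\le I(Y;BC)-I(Y;C)\\
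&=H(B|C)-H(B|CY)\\
&\le t\ell.
\end{align*}
The first inequality uses data processing and antidegradability. For the last
one, antidegradability gives $H(B|CY)\ge H(B|C'Y)$, and weak monotonicity
gives $H(B|CY)+H(B|C'Y)\ge0$, so that $H(B|CY)\ge0$. The mean of $t\ell$ is
$n(\bar q+\bar p)$, which completes the proof of (\ref{eq:two-bounds}).

Take a code for $\N$ with error $\delta$, and let Eve measure her copy of
$\mathbf j=(j_1,\dots,j_n)$. Condition (\ref{eq:code}) implies that
\[
\sum_{\mathbf j}\bigl\|r_{\mathbf j}\,\omega_{\mathbf j}
-r'_{\mathbf j}\,\Phi\otimes\overline\Phi\otimes\sigma_{\mathbf j}\bigr\|_1
\le\delta
\]
for probability distributions $r,r'$ and states
$\omega_{\mathbf j},\sigma_{\mathbf j}$. Taking traces shows that
$\|r-r'\|_1\le\delta$. Hence some $\mathbf j$ with $r_{\mathbf j}>0$ has
$\|\omega_{\mathbf j}-\Phi\otimes\overline\Phi\otimes\sigma_{\mathbf j}\|_1
\le2\delta$. Alice's state conditioned on this $\mathbf j$ defines a code with
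error $2\delta$ for the corresponding $\mathcal G$.

Let $(q,p)\in\C(\N)$. Apply Lemma~\ref{lem:code} and (\ref{eq:two-bounds}) to
the conditioned codes, and pass to a subsequence along which
$(\bar q,\bar p)$ converges. We obtain a point $(\bar q,\bar p)\in\K$ with
\[
q+p\le\bar q+\bar p,\qquad q+p/2\le\bar q+\bar p/2+\epsilon.
\]
Therefore $(\max\{q-\epsilon,0\},p)$ lies in the quadrilateral with vertices
$(0,0)$, $(\bar q+\bar p/2,0)$, $(\bar q,\bar p)$, and $(0,\bar q+\bar p)$.
Admissibility places this quadrilateral inside $\K$.
\end{proof}

\section{The exchange rate for special channels}
\label{sec:special}

\subsection{Shielded identity channels}

We now charge for public quantum communication. A triple $(q,p,w)$ of
nonnegative rates is achievable if it is a limit as in
Definition~\ref{def:code} of codes whose public channel $\A$ has output
dimension at most $2^{nw}$.

\begin{theorem}
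\label{thm:limited}
Let $d\ge2$ and let $m\ge d$ be a prime power. Every achievable triple for
$\cS_{d,m}$ satisfies
\begin{equation}
2q+p\le\log d+2c_d,\qquad q\le\frac{\log d}{\log m}\,w+c_d,
\label{eq:outer}
\end{equation}
and every nonnegative triple that satisfies
\begin{equation}
2q+p\le\log d,\qquad q\le\frac{\log d}{1+\log m}\,w
\label{eq:inner}
\end{equation}
is achievable.
\end{theorem}

\begin{proof}
The first bound in (\ref{eq:outer}) follows from (\ref{eq:exchange}),
(\ref{eq:chain}), and (\ref{eq:shield-V}). The second follows from
(\ref{eq:code-q}) and (\ref{eq:shield-b}) with $\M=\A$, because $B$ is trivial
and $Q^{(1)}(\Delta^{\otimes n}\otimes\A)=0$.

A maximally mixed shield achieves $(0,\log d,0)$. For a second protocol, Alice
uses the channel twice and prepares
\[
\frac1d\sum_{k_1,k_2}\ket{k_1+k_2\bmod d}^A\ket{k_1}^{K_1}\ket{k_2}^{K_2}
\otimes\ket\Phi^{S_1S_1'}\ket\Phi^{S_2S_2'}.
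\]
She feeds $S_1'S_2'$ to a channel that announces a uniform $i\in\{1,2\}$,
gives $S_i'$ to Bob, and gives the other system to Eve. This channel is public
and has output dimension $2m$. Bob applies the complex conjugate
$\overline{U}_k$ to $S_i'$, controlled on $K_i$. This undoes the $i$th gate,
since $(U_k\otimes\overline U_k)\ket\Phi=\ket\Phi$. He measures the other
register $K_{3-i}$ and adds the outcome to $K_i$, which leaves $\Phi^{AK_i}$
exactly. The protocol achieves $(\frac12\log d,\,0,\,\frac12(1+\log m))$.
Time-sharing between the two protocols gives (\ref{eq:inner}).
\end{proof}

The constraint involving $w$ in (\ref{eq:inner}) matters only for
$w\le\frac12(1+\log m)$, and in that range the two terms linear in $w$ differ
by at most $1/2$. So the inner and outer bounds agree to within two bits in
$q$ and $p$, for all $d$, $m$, and $w$.

The theorem rules out a fixed price for the exchange (\ref{eq:exchange}).
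Allow any constant number $\gamma$ of public qubits for each private bit, so
that $w=\gamma\log d$. Once $\log m\ge\gamma(\log d)^2$, the channel yields
fewer than two qubits per use, although its private capacity is $\log d$.

\subsection{A two-qutrit channel}

A strict separation does not need large dimensions. The channel $\cS_{3,3}$
has two qutrits as its input, and it outputs one qutrit and a flag with nine
values. Equation (\ref{eq:shield-V}) gives
\[
\Qss(\cS_{3,3})\le\Qpot(\cS_{3,3})\le\log\frac5{\sqrt3}<1.53,\qquad
P(\cS_{3,3})=\log3>1.58.
\]

\subsection{The Leung-Li-Smith-Smolin channels}

The channel $\N_d$ of Ref.~\cite{LLSS14} has private capacity $\log d$. It has
the form of $\cS_{d,d}$ with $U_k=Z^kR$, where $Z$ is the $d$-dimensional
phase operator and $R$ is drawn from a finite unitary 2-design. For $k\ne l$
the operator $Z^{l-k}$ is traceless, and the average in (\ref{eq:twirl})
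becomes
\[
X\mapsto\frac{d^2\Tr\{X\}\,\pi-X}{d^2-1}.
\]
Applied to the shield of $\rho_l^{SG}$, this map gives at most
$\kappa\,\pi\otimes\rho_l^G$, where $\kappa\equiv d^2/(d^2-1)$. The proofs of
Lemma~\ref{lem:key} and Theorem~\ref{thm:shield} for $n=1$ thus go through
with $\tau_k=\rho_k+\kappa\sum_{l\ne k}\pi\otimes\rho_l^G$. The bound in
(\ref{eq:count}) becomes $1+\kappa(d-1)/d<2$. With (\ref{eq:chain}), we
conclude that for every $d\ge2$,
\[
\tfrac12\log d\le\Qss(\N_d)\le\Qpot(\N_d)\le\tfrac12\log d+1.
\]

\section{Conclusion}

Each private bit of a quantum channel can be converted into half a qubit, and
we have shown that no larger fraction can be guaranteed, whatever channel
assists. Public quantum communication therefore does not turn the
Collins-Popescu analogy into an equivalence. With this resource free, the
possible trade-offs between qubits and private bits are, up to closure, all of
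the convex regions that respect the two exchanges.

Several questions remain. We have not determined whether a single channel with
$P>0$ attains $\Qss=P/2$ exactly. It would also be interesting to know whether
the potential private capacity is always at most twice the potential quantum
capacity. Theorem~\ref{thm:main} shows that no smaller constant is possible.
Finally, our converse relies on Alice's ignorance of the flag $u$, so it does
not extend to protocols with backward communication. Finding the coherent
value of a private bit in that setting will require a different kind of
shield.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:V}]
Applying the definition of $V$ twice gives
\[
Q^{(1)}(\N_1\otimes\N_2\otimes\M)\le V(\N_1)+V(\N_2)+Q^{(1)}(\M),
\]
which is subadditivity. It implies that
$Q^{(1)}(\N^{\otimes n}\otimes\M^{\otimes n})\le nV(\N)+Q^{(1)}(\M^{\otimes n})$,
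and hence that $\Qpot\le V$. Convexity holds because the coherent information
of a fixed input is an average over the flag.

Let $C$ be the output of $\M$. An entanglement-breaking $\N$ prepares its
output from the result $X$ of a measurement. Then
$I(A\rangle BC)\le I(A\rangle XC)\le Q^{(1)}(\M)$, because the middle quantity
is an average of coherent informations of $\M$. For a general $\N$,
subadditivity of entropy gives
\[
I(A\rangle BC)\le H(B)+I(AB\rangle C)\le\log\dim B+Q^{(1)}(\M).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Let $A=A_1A_2$, and let $B$ be the output of $\mathcal G$. By the
Alicki-Fannes inequality~\cite{AF04}, a change of at most $\delta\le1/2$ in
trace norm changes a conditional entropy of $A$ by at most
$4\delta\log\dim A+2H_2(\delta)=f$, whatever the dimension of the conditioning
system. Thus (\ref{eq:code}) and data processing give
\[
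H(A|E)\ge n(q+p)-f,\qquad H(A|B)\le H(A|B_1B_2)\le-nq+f.
\]
The second inequality proves (\ref{eq:code-q}). If $Y$ is the result of
measuring $A$ in the standard basis, the same reasoning gives
$H(Y|E)\ge n(q+p)-f$ and $H(Y|B)\le f$. These prove (\ref{eq:code-p}).

Finally, let $F$ purify the state that Alice prepares, and send $F$ through a
50\% erasure channel. The state on $AFBE$ is pure, so the resulting coherent
information is
\[
\tfrac12I(A\rangle BF)+\tfrac12I(A\rangle B)
=\tfrac12H(A|E)-\tfrac12H(A|B)\ge n(q+p/2)-f.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:H}]
Let $\zeta$ be a primitive $s$th root of unity. On
$\mathbb C^s\otimes\mathbb C^s$ define
\[
\Lambda\equiv\sum_{i,j}\zeta^{ij}\ket{ij}\bra{ji},\qquad
\Gamma\equiv\frac1{\sqrt s}\sum_{i,j}\zeta^{ij}\ket{ii}\bra{jj},\qquad
\Pi\equiv\sum_i\proj{ii}.
\]
The operator $\Lambda$ is unitary, and $\Gamma$ is unitary on the range of
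$\Pi$. The following vectors are thus orthonormal:
\[
\ket{\phi_{ij}}\equiv
\frac{\ket{00}\otimes\Lambda\ket{ij}+\ket{11}\otimes\ket{ij}}{\sqrt2},\qquad
\ket{\xi_i}\equiv
\frac{\ket{01}\otimes\Gamma\ket{ii}+\ket{10}\otimes\ket{ii}}{\sqrt2}.
\]
In the pair of qubits and in the pair of $s$-dimensional systems, the first
member is Alice's and the second is Bob's. The state of Ref.~\cite{HPHH08} is
\begin{align*}
\sigma&\equiv\frac{1-\eta}{s^2}\sum_{i,j}\proj{\phi_{ij}}
+\frac\eta s\sum_i\proj{\xi_i}\\
&=\frac{1-\eta}{2s^2}\Bigl[(\proj{00}+\proj{11})\otimes I
+\ket{00}\bra{11}\otimes\Lambda+\ket{11}\bra{00}\otimes\Lambda^\dagger\Bigr]\\
&\qquad+\frac\eta{2s}\Bigl[(\proj{01}+\proj{10})\otimes\Pi
+\ket{01}\bra{10}\otimes\Gamma+\ket{10}\bra{01}\otimes\Gamma^\dagger\Bigr].
\end{align*}
Alice's marginal is maximally mixed, so $\sigma$ is the Choi state of a
channel $\mathcal H_s$. Transposing Bob's systems maps
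$\ket{00}\bra{11}\otimes\Lambda$ to $\sqrt s\,\ket{01}\bra{10}\otimes\Gamma$
and fixes the diagonal terms. Since $(1-\eta)/\sqrt s=\eta$, it leaves
$\sigma$ unchanged, and the channel is PPT. Dephasing Bob's qubit leaves a
state that is diagonal in a product basis. This proves the first property.

The input $\proj y\otimes\pi$ corresponds to projecting Alice's qubit onto
$\ket y$. Purify $\sigma$ by giving Eve orthonormal labels for the vectors
$\phi_{ij}$ and $\xi_i$. For either value of $y$, the projected vectors are
mutually orthogonal and have squared norm $1/2$. Eve's conditional state is
therefore diagonal, with the same entries for both values of $y$. The two
qubits agree on each $\phi_{ij}$ and disagree on each $\xi_i$, so Bob's error
probability is $\eta$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CP02} D.~Collins and S.~Popescu. Classical analog of entanglement.
\emph{Phys. Rev. A} 65, 032321 (2002).

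\bibitem{D05} I.~Devetak. The private classical capacity and quantum capacity
of a quantum channel. \emph{IEEE Trans. Inf. Theory} 51, 44 (2005).

\bibitem{WH12} M.~M.~Wilde and M.-H.~Hsieh. Public and private resource
trade-offs for a quantum channel. \emph{Quantum Inf. Process.} 11, 1465
(2012). arXiv:1005.3818.

\bibitem{HHHO05} K.~Horodecki, M.~Horodecki, P.~Horodecki, and J.~Oppenheim.
Secure key from bound entanglement. \emph{Phys. Rev. Lett.} 94, 160502 (2005).

\bibitem{HPHH08} K.~Horodecki, {\L}.~Pankowski, M.~Horodecki, and
P.~Horodecki. Low-dimensional bound entanglement with one-way distillable
cryptographic key. \emph{IEEE Trans. Inf. Theory} 54, 2621 (2008).

\bibitem{SY08} G.~Smith and J.~Yard. Quantum communication with zero-capacity
channels. \emph{Science} 321, 1812 (2008).

\bibitem{BO13} F.~G.~S.~L.~Brand\~ao and J.~Oppenheim. Public quantum
communication and superactivation. \emph{IEEE Trans. Inf. Theory} 59, 2517
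(2013). arXiv:1005.1975.

\bibitem{SSW08} G.~Smith, J.~A.~Smolin, and A.~Winter. The quantum capacity
with symmetric side channels. \emph{IEEE Trans. Inf. Theory} 54, 4208 (2008).

\bibitem{S08} G.~Smith. The private classical capacity with a symmetric side
channel and its application to quantum cryptography. \emph{Phys. Rev. A} 78,
022306 (2008).

\bibitem{LLSS14} D.~Leung, K.~Li, G.~Smith, and J.~A.~Smolin. Maximal privacy
without coherence. \emph{Phys. Rev. Lett.} 113, 030502 (2014).
arXiv:1312.4989.

\bibitem{WW25} P.~Wu and Y.~Wang. Quantum capacity amplification via privacy.
arXiv:2510.04527 (2025).

\bibitem{LWZG09} K.~Li, A.~Winter, X.~Zou, and G.~Guo. Private capacity of
quantum channels is not additive. \emph{Phys. Rev. Lett.} 103, 120501 (2009).

\bibitem{ZW26} C.~Zhu and X.~Wang. Private communication via
zero-private-capacity quantum channels. arXiv:2609.10520 (2026).

\bibitem{SS08} G.~Smith and J.~A.~Smolin. Additive extensions of a quantum
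channel. In \emph{IEEE Information Theory Workshop}, pp.~368--372 (2008).

\bibitem{WY16} A.~Winter and D.~Yang. Potential capacities of quantum
channels. \emph{IEEE Trans. Inf. Theory} 62, 1415 (2016). arXiv:1505.00907.

\bibitem{L97} S.~Lloyd. Capacity of the noisy quantum channel.
\emph{Phys. Rev. A} 55, 1613 (1997).

\bibitem{CWY04} N.~Cai, A.~Winter, and R.~W.~Yeung. Quantum privacy and
quantum wiretap channels. \emph{Probl. Inf. Transm.} 40, 318 (2004).

\bibitem{HHH00} P.~Horodecki, M.~Horodecki, and R.~Horodecki. Binding
entanglement channels. \emph{J. Mod. Opt.} 47, 347 (2000).

\bibitem{BO12} F.~G.~S.~L.~Brand\~ao and J.~Oppenheim. Quantum one-time pad in
the presence of an eavesdropper. \emph{Phys. Rev. Lett.} 108, 040504 (2012).
arXiv:1004.3328.

\bibitem{C74} M.-D.~Choi. A Schwarz inequality for positive linear maps on
$C^*$-algebras. \emph{Illinois J. Math.} 18, 565 (1974).

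\bibitem{L73} E.~H.~Lieb. Convex trace functions and the Wigner-Yanase-Dyson
conjecture. \emph{Adv. Math.} 11, 267 (1973).

\bibitem{ADJ17} A.~Anshu, V.~K.~Devabathini, and R.~Jain. Quantum
communication using coherent rejection sampling. \emph{Phys. Rev. Lett.} 119,
120506 (2017).

\bibitem{LR73} E.~H.~Lieb and M.~B.~Ruskai. Proof of the strong subadditivity
of quantum-mechanical entropy. \emph{J. Math. Phys.} 14, 1938 (1973).

\bibitem{DW05} I.~Devetak and A.~Winter. Distillation of secret key and
entanglement from quantum states. \emph{Proc. R. Soc. A} 461, 207 (2005).

\bibitem{AF04} R.~Alicki and M.~Fannes. Continuity of quantum conditional
information. \emph{J. Phys. A} 37, L55 (2004).

\end{thebibliography}

\end{document}
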